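# The Minimax Rate of Cox Regression under Subpopulation Shift and Outlier Contamination, Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival model should perform well on every large subpopulation, even when its training data contain outliers. For the Cox partial likelihood, we determine how well this can be done and show how to do it efficiently. Let $\epsilon$ be the contamination level, $\alpha$ the subpopulation mass, and $\rho$ the tail scale of the risk scores. Up to logarithmic factors, the minimax excess worst-subpopulation risk is $\alpha^{-1}\epsilon\exp(2\rho\sqrt{\log(1/\epsilon)})$ for sub-Gaussian covariates. For sub-exponential covariates with $\rho<1$, it is $\alpha^{-1}\epsilon^{(1-\rho)/(1+\rho)}$. These rates do not depend on the dimension $d$ and do not assume proportional hazards. We prove that the coupled trimming estimator of Kim, Jo and Chae attains them for $\alpha<1$. We then give a polynomial-time algorithm that attains them from $\widetilde O(d/\epsilon^2)$ observations when the second-moment matrix of the covariates is known. Without that knowledge, it incurs an additional $\widetilde O(\sqrt\epsilon/\alpha)$.

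## 1 Introduction

Clinical cohorts mix patient groups whose labels are often missing, and they contain corrupted records. Distributionally robust optimization (DRO) addresses the first difficulty by minimizing the loss on the worst subpopulation. Trimming addresses the second. Kim, Jo and Chae (2026) combined the two for the Cox partial likelihood (Cox, 1972). In their coupled problem, an outer player trims the sample and an inner player selects a subpopulation from what remains.

Two basic questions are left open. The first is statistical: there is no bound on the performance of the fitted model in the clean population, and no benchmark for such a bound. The second is computational. The inner problem is not concave: for two events with zero scores and distinct times, the loss is $q_2\log q_2$. The available convergence theorem is local and assumes access to a global inner maximizer.

The theory for additive losses answers neither question. An outlier with a high score and a long follow-up enters every risk set, so it changes the loss of every event. It does the most damage among the last survivors, whose risk sets may carry very little hazard. We show that this interaction between the two tails of the score determines the minimax rate.

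Our contributions are as follows.

- We identify the minimax excess risk up to a factor $\log^2(1/\epsilon)$. It is a polynomial factor larger than the near-linear rate of additive losses when the covariates are sub-exponential (Theorems 2 and 3).
- We prove that the coupled estimator attains this rate, for linear and nonlinear scores (Theorem 1).
- We give a polynomial-time algorithm with a global guarantee at this rate (Theorem 3). It solves a stabilized inner problem by dynamic programming and retains the risk-set structure.

The case $\alpha=1$ is ordinary Cox regression under misspecification and contamination. To our knowledge, Theorems 2 and 3 are new even there.

## 2 Related Work

**Survival analysis under subpopulation shift.** Hu and Chen (2024) make the Cox loss decomposable by sample splitting or by parameterizing the baseline hazard. Jin et al. (2025) freeze the risk sets and use a Wasserstein ball. The closest work is Kim et al. (2026), whose loss and ambiguity set we adopt. Classical robust Cox estimators use smooth downweighting or trimming (Bednarski, 1993; Farcomeni and Viviani, 2011). None of these works gives a minimax rate under contamination.

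**Distributionally robust optimization.** Worst-subpopulation learning with additive losses is developed by Hashimoto et al. (2018) and Duchi and Namkoong (2021). For nonnegative additive losses with $2k$ moments, Zhai et al. (2021) prove that trimming achieves the optimal contamination error $\epsilon^{1-1/(2k)}$, without a computational guarantee. Mulumudi et al. (2026) give finite-sample results for additive losses. Li et al. (2025) give an efficient algorithm with error $O(\sqrt\epsilon)$ for Wasserstein DRO with Lipschitz generalized linear losses.

**Techniques we build on.** Spectral reweighting comes from robust mean estimation (Diakonikolas et al., 2016; Cheng et al., 2019). Its use inside gradient descent follows Diakonikolas et al. (2019) and Prasad et al. (2020). Lemma 1 adapts the minimax proof of the dense model theorem (Reingold et al., 2008; Gowers, 2010), together with the contraction argument used for CVaR (Duchi et al., 2020). The dynamic program uses knapsack-style rounding (Ibarra and Kim, 1975). The lower bound uses the standard two-point reduction for Huber's model (Chen et al., 2018).

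## 3 Problem Setup

An observation $z=(x,y,\delta)$ consists of covariates $x\in\mathbb R^d$, an observed time $y\ge0$, and an event indicator $\delta$. The clean distribution is $P$. Unless stated otherwise, the score is $f_\theta(x)=\theta^\top x$, with $\theta\in\Theta=\{\|\theta\|_2\le R\}$ and $R>0$. For a finite measure $\mu$, let $|\mu|$ be its mass, and write $\mu\le P$ if $\mu(A)\le P(A)$ for all $A$. Define

$$
S_\mu^f(t)=\int \mathbb 1\{y\ge t\}e^{f(x)}\,d\mu,\qquad
\mathcal L(Q,\theta)=\int\delta\,\big[\log S_Q^{f_\theta}(y)-f_\theta(x)\big]\,dQ .
$$

For finitely supported $Q$, this is the weighted Cox loss of Kim et al. (2026), including its treatment of ties.

Let $\mathcal Q_\alpha(P)$ be the set of probability measures $Q$ with $\alpha Q\le P$. Fix $\beta\in[0,1]$ with $\alpha\beta\le P(\delta=1)$. The risk and excess risk are

$$
\mathcal R(\theta)=\sup\{\mathcal L(Q,\theta):Q\in\mathcal Q_\alpha(P),\ Q(\delta=1)\ge\beta\},\qquad
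\mathcal E(\theta)=\mathcal R(\theta)-\inf_\Theta\mathcal R .
$$

The formulation of Kim et al. is $\beta=0$. In that case $\mathcal R$ is exactly the largest loss that a latent group of mass at least $\alpha$ can have.

We include $\beta$ because of a degeneracy. If $\beta=0$ and $P(\delta=0)\ge\alpha$, a fully censored subpopulation has loss zero for every $\theta$. Since $\mathcal L(Q,0)\le0$ for every $Q$, the null model $\theta=0$ is then optimal. A positive $\beta$ excludes such subpopulations.

The data $z_1,\dots,z_n$ are obtained by drawing $n$ independent observations from $P$ and letting an adversary replace at most $2\epsilon n$ of them. A sample from Huber's model $(1-\epsilon)P+\epsilon\widetilde P$ has this form except with probability $e^{-\epsilon n/3}$.

Our tail assumption concerns only the covariates. For some $\sigma>0$ and $\gamma\in[1/2,1]$,

$$
P\big(|v^\top X|>b(u)\big)\le u\quad\text{for all }\|v\|_2=1,\ u\in(0,1],\qquad b(u)=\sigma\log^\gamma(e/u). \tag{T}
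$$

Thus $\gamma=1/2$ is the sub-Gaussian case and $\gamma=1$ the sub-exponential case. Put $\rho=\sigma R$, and assume $\rho<1$ if $\gamma=1$, so that (T) guarantees $\mathbb Ee^{f_\theta(X)}<\infty$.

Positive constants $c,C,\epsilon_0$ depend only on $(\sigma,R,\gamma)$, and $c,C$ may change between lines. Throughout, $\epsilon\le\min(\epsilon_0,\alpha)$ and $L=\log(e/\epsilon)$.

## 4 Minimax Analysis

### 4.1 Formulation of the rate

Under (T), a set of mass $u$ carries a total relative hazard roughly between

$$
h(u)=u\,e^{-Rb(u)}\qquad\text{and}\qquad H(u)=u\,e^{Rb(u)} .
$$

The function $h$ is increasing, so we may define $\eta=\eta(\epsilon)\ge\epsilon$ by

$$
h(\eta)=H(\epsilon). \tag{1}
$$

In words, the $\epsilon$-fraction at highest risk can carry as much hazard as the $\eta$-fraction at lowest risk. Solving (1) gives

$$
\eta=\epsilon\,\exp\big(2\rho\sqrt L-\rho^2\big)\quad(\gamma=\tfrac12),\qquad\qquad
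\eta=e\,(\epsilon/e)^{\frac{1-\rho}{1+\rho}}\quad(\gamma=1).
$$

### 4.2 The coupled estimator

Let $\bar p$ be the uniform distribution on the observed sample. The coupled objective of Kim et al., at trimming level $4\epsilon$, is

$$
\Psi(\theta)=\inf_{q'\in\mathcal Q_{1-4\epsilon}(\bar p)}\ \sup_{q\in\mathcal Q_\alpha(q')}\mathcal L(q,\theta).
$$

Let $\mathcal A$ be the class of sets $\{y\in I_1,\ f_\theta(x)\in I_2,\ \delta\in I_3\}$, where $\theta\in\Theta$ and the $I_j$ are intervals. Let $V$ be its VC dimension. For linear scores, $V=O(d)$. For other classes, we assume the usual measurability conditions of empirical process theory.

**Theorem 1 (Accuracy of the coupled objective).** *Let $\beta=0$ and $\alpha\le1-8\epsilon$. Let $\{f_\theta\}$ be any class of scores with $P(|f_\theta(X)|>Rb(u))\le u$ for all $\theta$ and $u$. If $n\ge C(V+\log(1/\zeta))/\epsilon^2$, then with probability at least $1-\zeta$,*

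$$
\sup_\theta|\Psi(\theta)-\mathcal R(\theta)|\le C\eta L^2/\alpha .
$$

*In particular, every global minimizer of $\Psi$ has excess risk at most $C\eta L^2/\alpha$.*

### 4.3 Lower bound

**Theorem 2 (Minimax lower bound).** *Let $\beta=0$, $\sigma\ge3$, $d\ge1$, and $\alpha\in(0,1]$. Let $\epsilon$ be sufficiently small in terms of $(\alpha,\sigma,R,\gamma)$. There are distributions $P_0,P_1$ with the same covariate law, which satisfies (T), $\mathbb EX=0$, and $\mathbb EXX^\top=I_d$, such that:*

1. *a single distribution is a Huber $\epsilon$-contamination of both;*
2. *their excess risks satisfy $\mathcal E_0(\theta)+\mathcal E_1(\theta)\ge2c\eta/\alpha$ for every $\theta\in\Theta$.*

*Consequently, for every $n$, every estimator has excess risk at least $c\eta/\alpha$ with probability at least $1/2$ under one of them.*

The two distributions differ only in the censoring times of a fraction $\epsilon/4$ of the subjects. The bound therefore holds even if the covariate law is known and the covariates are never corrupted.

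## 5 Algorithm

The algorithm combines three ideas. A small constant added to every risk-set sum stabilizes the loss. The nesting of the risk sets makes the inner problem a longest-path problem. A spectral filter controls the outliers in the directions that the current score does not see.

Set $\rho_0=\rho$ if $\gamma=1$ and $\rho_0=1/2$ otherwise, and define

$$
B=Rb(\epsilon),\quad M=\frac{100}{1-\rho_0},\quad \kappa=M\epsilon e^{B},\quad D=6d\,b(\epsilon)^2,\quad N=\lceil n/\epsilon\rceil .
$$

We identify a weight vector with the corresponding measure on the observed sample. The stabilized loss is

$$
\ell_\kappa(\nu,f)=\int\delta\Big[\log\frac{S_\nu^f(y)+\kappa}{\alpha}-f(x)\Big]d\nu ,
$$

and $\ell_0$ is the same expression with $\kappa=0$.

**Filtering.** Given vectors $\xi_1,\dots,\xi_n$, the routine $\mathrm{Filter}(\xi)$ minimizes $\lambda_{\max}(\sum_i\omega_i\xi_i\xi_i^\top)$ to additive accuracy $\epsilon$, subject to

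$$
0\le\omega_i\le n^{-1}\mathbb 1\{\|x_i\|^2\le D\},\qquad |\omega|\ge1-4\epsilon .
$$

This is a convex program.

**Update of the subpopulation.** Given weights $\omega$, let $\mathcal N(\theta)$ consist of the vectors $\nu\in(N^{-1}\mathbb Z)^n$ such that

$$
0\le\nu_i\le\omega_i\mathbb 1\{|f_\theta(x_i)|\le B\},\qquad \big||\nu|-\alpha\big|\le10\epsilon,\qquad \nu(\delta=1)\ge\alpha\beta-10\epsilon .
$$

**Proposition 1 (Global inner maximization).** *A maximizer of $\ell_\kappa(\cdot,f_\theta)$ over $\mathcal N(\theta)$ can be computed to additive accuracy $\epsilon$ in time $\mathrm{poly}(n,d,1/\epsilon)$.*

**Update of $\theta$.** The derivative of $\ell_\kappa(\nu,f)$ with respect to the score of observation $i$ is $\nu_iw_i$, where

$$
w_i=a_i-\delta_i,\qquad a_i=e^{f(x_i)}\sum_{j:\,y_j\le y_i}\frac{\nu_j\delta_j}{S_\nu^f(y_j)+\kappa}. \tag{2}
$$

Variant A below is for $\mathbb EXX^\top=I_d$, which covers a known second-moment matrix after whitening. Variant B needs no such knowledge.

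> **Algorithm 1.** Set $T=\lceil D/\epsilon^4\rceil$, $\lambda=R\epsilon/\sqrt{DT}$, and $\theta_1=0$.
>
> 1. Variant A: set $\omega=\mathrm{Filter}(x_1,\dots,x_n)$. Variant B: set $\omega_i=n^{-1}\mathbb 1\{\|x_i\|^2\le D\}$.
> 2. For $t=1,\dots,T$:
>    - Compute $\nu\in\mathcal N(\theta_t)$ by Proposition 1.
>    - Compute $w$ from (2) with $f=f_{\theta_t}$, and set $\xi_i=n\nu_iw_ix_i$.
>    - Variant A: set $g_t=n^{-1}\sum_i\xi_i$. Variant B: set $\tau=\mathrm{Filter}(\xi)$ and $g_t=\sum_i\tau_i\xi_i$.
>    - Let $\theta_{t+1}$ be the projection of $\theta_t-\lambda g_t$ onto $\Theta$.
> 3. Return $\hat\theta=T^{-1}\sum_{t=1}^T\theta_t$. If any subproblem is infeasible, return $0$.

Running times count arithmetic operations and evaluations of $\exp$ and $\log$.

**Theorem 3 (Global guarantee in polynomial time).** *Assume (T) and $n\ge CdL^2\log(2d/\zeta)/\epsilon^2$. For all admissible $\alpha$ and $\beta$, Algorithm 1 runs in time $\mathrm{poly}(n,d,1/\epsilon)$. With probability at least $1-\zeta$:*

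- *(A) if $\mathbb EXX^\top=I_d$, Variant A satisfies $\mathcal E(\hat\theta)\le C\eta L^2/\alpha$;*
- *(B) in general, Variant B satisfies $\mathcal E(\hat\theta)\le C(\eta+\sqrt\epsilon)L^{5/2}/\alpha$.*

In the setting of Theorem 2, the minimax excess risk at this sample size thus lies between $c\eta/\alpha$ and $C\eta L^2/\alpha$, and Variant A attains the upper bound. If $\gamma=1$ and $\rho\ge1/3$, then $\eta\ge\sqrt\epsilon$. Variant B is then also optimal up to logarithmic factors.

## 6 Conclusion

We determined the cost of contamination for the worst-subpopulation Cox risk, up to logarithmic factors, and attained it in polynomial time. The cost is set by the balance (1) between high-risk outliers and low-risk survivors.

The results have limits. They concern the partial likelihood and not the C-index, and the lower bound is proved for $\beta=0$. When the second-moment matrix is unknown and $\eta\ll\sqrt\epsilon$, we do not know whether the optimal rate is efficiently attainable. The running time is a polynomial of high degree, and we report no experiments.

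## A Appendix

### A.1 Stability of the worst-subpopulation loss

Let $P_n$ be the empirical measure of the sample before contamination. Write $\bar f$ for $f$ clipped to $[-B,B]$, and put

$$
\mathcal M=\{\mu\le P:\ |\mu|=\alpha,\ \mu(\delta=1)\ge\alpha\beta\},\qquad
F(\theta)=\alpha\mathcal R(\theta)=\sup_{\mu\in\mathcal M}\ell_0(\mu,f_\theta).
$$

We first record three elementary facts.

**Tails.** By concavity of $t\mapsto t^\gamma$,

$$
Rb(s)\le Rb(u)+\rho\log(u/s)\qquad(0<s\le u\le1). \tag{3}
$$

Choose $\epsilon_0$ so small that, for $u\le\epsilon_0$, (3) also holds with $\rho_0$ in place of $\rho$, $\eta(u)$ is defined, and $b(u)\ge1$. Then $H$ is increasing on $(0,\epsilon_0]$. The variable $|f_\theta(X)|$ is stochastically dominated by $Rb(U)$, with $U$ uniform on $(0,1)$. Integrating (3) therefore gives, for $u\le\epsilon_0$,

$$
\mathbb E\big(e^{f_\theta}-e^{Rb(u)}\big)_+\le\frac{H(u)}{1-\rho_0},\qquad \mathbb E|f_\theta-\bar f_\theta|\le\rho\epsilon . \tag{4}
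$$

**Rearrangement.** For a finite measure $\mu$, let $u_\mu(t)=\mu(y\ge t)$. Then $\mu\{u_\mu(y)\le s\}\le s$. Hence, for nonincreasing $g\ge0$ and any set $E$,

$$
\int_E g(u_\mu(y))\,d\mu\le\int_0^{\mu(E)}g(s)\,ds . \tag{5}
$$

**Layer cake.** Let $\|\mu-\nu\|=\sup_{A\in\mathcal A}|\mu(A)-\nu(A)|$. If $\varphi\ge0$ and all sets $\{\varphi>s\}$, $s\ge0$, belong to $\mathcal A$, then

$$
\Big|\int\varphi\,d(\mu-\nu)\Big|\le\|\mu-\nu\|\sup\varphi . \tag{6}
$$

For a signed function, we apply (6) to its positive and negative parts.

**Lemma 1 (Matching subpopulations).** *If $n\ge C(V+\log(1/\zeta))/\epsilon^2$, the following hold with probability at least $1-\zeta/2$. First, $\|P_n-P\|\le\epsilon$. Second, every $\mu\le P$ has a match $\nu\le P_n$ with $\|\mu-\nu\|\le\epsilon$, and every $\nu\le P_n$ has such a match $\mu\le P$.*

*Proof.* We bound one empirical process and then apply a minimax theorem.

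Let $\Phi$ be the convex hull of $\{\pm\mathbb 1_A:A\in\mathcal A\}$, and put $\Delta_n=\sup_{\varphi\in\Phi}|(P_n-P)\varphi_+|$. The Rademacher average of $\Phi$ equals that of $\mathcal A$, which is $O(\sqrt{V/n})$ (Vershynin, 2018, Section 8.3). Composition with a 1-Lipschitz map vanishing at zero at most doubles a Rademacher average (Ledoux and Talagrand, 1991, Theorem 4.12). Symmetrization and the bounded differences inequality now give $\Delta_n\le\epsilon$ with the stated probability. This implies $\|P_n-P\|\le\epsilon$.

Let $(P',P'')$ be $(P,P_n)$ or $(P_n,P)$, and let $\mu\le P'$. The set of functions $0\le w\le1$ is convex and weakly compact in $L^2(P'')$. The expression $\int\varphi\,d\mu-\int\varphi w\,dP''$ is affine in each argument and weakly continuous in $w$. Under these conditions, minimum and supremum can be exchanged (Fan, 1953), so

$$
\min_w\|\mu-wP''\|=\sup_{\varphi\in\Phi}\Big[\int\varphi\,d\mu-\int\varphi_+\,dP''\Big]\le\sup_{\varphi\in\Phi}(P'-P'')\varphi_+\le\epsilon .\qquad\square
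$$

**Lemma 2 (Small risk sets).** *Let $\mu\le P$, $f=f_\theta$, and $u\le\epsilon_0$. Then*

$$
J_u:=\int\log\Big(1+\frac{MH(u)}{S_\mu^f(y)}\Big)d\mu\le C\eta(u)\log(e/u).
$$

*Moreover, $|F(\theta)|\le C$.*

*Proof.* In a risk set of mass $s$, at most $s/2$ of the mass has score below $-Rb(s/2)$. Thus $S_\mu^f(t)\ge h(u_\mu(t)/2)$. Write $\eta'=\eta(u)$. By (1) and (5),

$$
J_u\le2\int_0^1\log\big(1+Mh(\eta')/h(s)\big)\,ds .
$$

For $s\ge\eta'$, the ratio $h(\eta')/h(s)$ is at most $\eta'/s$. For $s<\eta'$, it is at most $(\eta'/s)^{1+\rho}$ by (3). Hence

$$
J_u\le2\eta'\big[M\log(1/\eta')+\log(1+M)+1+\rho\big],
$$

and $\eta'\ge u$ gives the first claim.

For the second, note that $h(u_\mu(y)/2)\le S_\mu^f(y)\le\mathbb Ee^f\le C$. The function $\log h$ is integrable on $(0,1)$, $\mathbb E|f|\le C$, and $\alpha\log(1/\alpha)\le1$. Applying (5) completes the proof. $\square$

**Lemma 3 (Stability).** *Let $\mu\le P$, $|\nu|\le1$, $\|\mu-\nu\|\le50\epsilon$, and $f=f_\theta$. Then $S_\nu^{\bar f}+\kappa\ge S_\mu^f/2$, and*

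$$
|\ell_0(\mu,f)-\ell_\kappa(\nu,\bar f)|\le C\eta L,\qquad
K(\nu):=\int\frac{\kappa}{S_\nu^{\bar f}(y)+\kappa}\,d\nu\le C\eta L .
$$

*Proof.* We first clip and stabilize the loss under $\mu$, and then replace $\mu$ by $\nu$. Write $S=S_\mu^{\bar f}$ and $S'=S_\nu^{\bar f}$.

**Step 1: Clipping.** By (4), $S_\mu^f\le S+\kappa$. Clipping from below adds at most $e^{-B}P(f<-B)\le\kappa$, so $S\le S_\mu^f+\kappa$. Therefore

$$
0\le\log(S+\kappa)-\log S_\mu^f\le2\log(1+\kappa/S_\mu^f).
$$

Together with (4), this gives $|\ell_0(\mu,f)-\ell_\kappa(\mu,\bar f)|\le2J_\epsilon+\rho\epsilon$. Since $\min(1,t)\le2\log(1+t)$, we also have

$$
K(\mu)\le\int\min(1,\kappa/S_\mu^f)\,d\mu\le2J_\epsilon .
$$

**Step 2: Change of measure.** By (6), $|S-S'|\le50\epsilon e^B\le\kappa/2$. Consequently,

$$
S'+\kappa\ge\frac{S+\kappa}2\ge\frac{S_\mu^f}{2},\qquad \Big|\log\frac{S'+\kappa}{S+\kappa}\Big|\le\frac\kappa{S+\kappa}.
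$$

Replacing $S$ by $S'$ inside the integral against $\mu$ thus costs at most $K(\mu)$.

The function $\log((S'(y)+\kappa)/\alpha)$ is monotone in $y$. It is bounded in absolute value by $CL$, because $\kappa,\alpha\ge\epsilon$ and $B\le\rho L$. Also $|\bar f|\le\rho L$. By (6), changing the integrating measure from $\mu$ to $\nu$ costs at most $C\epsilon L$. In the same way, $K(\nu)\le50\epsilon+2K(\mu)$. Lemma 2 and $\eta\ge\epsilon$ finish the proof. $\square$

### A.2 Proof of Theorem 1

We work on the event of Lemma 1, fix $f=f_\theta$, and bound $\Psi$ from both sides. Call an index *good* if it is uncorrupted and $|f(x_i)|\le B$. Since $P_n(|f|>B)\le2\epsilon$, at least $(1-4\epsilon)n$ indices are good.

Put $\alpha'=(1-4\epsilon)\alpha$, $\omega=(1-4\epsilon)q'$, and $\nu=\alpha'q$. The constraints defining $\Psi$ become

$$
0\le\nu_i\le\omega_i\le1/n,\qquad|\omega|=1-4\epsilon,\qquad|\nu|=\alpha'.
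$$

Moreover, $\alpha'\mathcal L(q,\theta)=\ell_0(\nu,f)+O(\epsilon)$.

**Step 1: Upper bound.** Choose $\omega$ supported on good indices. Any feasible $\nu$ satisfies $\nu\le P_n$, so it has a match below $P$. The mass of this match is within $5\epsilon$ of $\alpha$. Adjusting the mass gives $\mu\in\mathcal M$ with $\|\mu-\nu\|\le6\epsilon$. By Lemma 3,

$$
\ell_0(\nu,f)\le\ell_\kappa(\nu,\bar f)\le F(\theta)+C\eta L .
$$

**Step 2: Lower bound.** Fix any feasible $\omega$ and any $\mu\in\mathcal M$. The restriction $\omega^\circ$ of $\omega$ to good indices has mass at least $1-8\epsilon\ge\alpha'$. Take a match of $\mu$, cap it coordinatewise by $\omega^\circ$, and adjust its mass to $\alpha'$ while staying below $\omega^\circ$. These three operations cost at most $\epsilon$, $8\epsilon$, and $13\epsilon$. We obtain a feasible $\nu$ with $\|\mu-\nu\|\le22\epsilon$, and Lemma 3 gives

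$$
\ell_0(\nu,f)\ge\ell_0(\mu,f)-C\eta L-\int\log\big(1+\kappa/S_\nu^f(y)\big)\,d\nu .
$$

Let $E=\{S_\nu^f(y)<\kappa\}$. The integral over the complement of $E$ is at most $2K(\nu)$. Also $\nu(E)\le2K(\nu)\le m$, where $m=C\eta L\ge\epsilon$. Since $S_\nu^f\ge e^{-B}u_\nu$, (5) bounds the integral over $E$ by

$$
\int_0^m\log(1+\kappa e^B/s)\,ds\le m\big[1+\log(1+Me^{2B})\big]\le C\eta L^2 .
$$

The two steps give $|\alpha'\Psi(\theta)-F(\theta)|\le C\eta L^2$. Finally, $|F(\theta)-\alpha'\mathcal R(\theta)|=4\epsilon|F(\theta)|\le C\epsilon$ by Lemma 2. Dividing by $\alpha'$ proves the theorem. $\square$

### A.3 Proof of Theorem 2

The construction has two competing terms. One favors $\theta_1=R$ under both distributions. The other is present only under $P_1$ and penalizes that choice. Here $\theta_1$ denotes the first coordinate of $\theta$.

**Step 1: Construction.** Put

$$
s=b(\eta),\qquad r=1+b(\epsilon)/s,\qquad u=\eta e^{-13r}/4,\qquad m=ue^{Rs}.
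$$

By (1), $2\le r\le C$, so $u\ge c\eta$. As $\epsilon\to0$, we have $s\to\infty$, while $m$, $us^2$, and $\epsilon b(\epsilon)^2$ tend to zero. Define $P_j$, for $j\in\{0,1\}$, as the following mixture.

| Group | Mass | $X$ | $\delta$ | $Y$ |
|---|---|---|---|---|
| dropout | $\alpha-2u-m-\epsilon/4$ | bulk | 0 | $0$ |
| early | $u$ | $se_1$ | 1 | uniform on $(1,2)$ |
| anchor | $m$ | $0$ | 0 | $2$ |
| middle | $1-\alpha$ | bulk | 1 | uniform on $(3,4)$ if $\chi_1=1$, otherwise on $(4,5)$ |
| late | $u$ | $-se_1$ | 1 | uniform on $(5,6)$ |
| rare | $\epsilon/4$ | $b(\epsilon)e_1$ | 0 | $6j$ |

A bulk covariate is $(c_0+c_1\chi_1,c_2\chi_2,\dots,c_2\chi_d)$, with independent uniform signs $\chi_k$. Choose $c_0,c_1,c_2$ so that $\mathbb EX=0$ and $\mathbb EXX^\top=I_d$. Then $c_0\to0$ and $c_1,c_2\to1$.

To check (T), let $t\ge\sigma\ge3$, so that $b^{-1}(t)\ge e^{1-t^2/9}$. By Hoeffding's inequality, the bulk contributes at most $2e^{-t^2/3}\le b^{-1}(t)/4$ to $P_j(|v^\top X|>t)$. The early and late groups contribute only when $t<s$, and then $2u\le\eta/2\le b^{-1}(t)/2$. The rare group contributes only when $t<b(\epsilon)$, and then $\epsilon/4\le b^{-1}(t)/4$. Thus (T) holds.

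Let $O_j$ be the point mass of the rare group under $P_j$. Then

$$
(1-\epsilon)P_0+\epsilon O_1=(1-\epsilon)P_1+\epsilon\Big[O_1+\tfrac{1-\epsilon}4(O_0-O_1)\Big],
$$

which proves claim 1.

**Step 2: A lower bound on the risk.** Put $\vartheta=(R-\theta_1)s\ge0$. Relative to the hazard of an early subject, the anchor group carries hazard

$$
\lambda_{\rm e}=me^{-\theta_1s}=ue^{\vartheta}.
$$

Relative to the hazard of a late subject, the part of the rare group still at risk carries, by (1),

$$
\lambda_{\rm l}=j\,\frac\epsilon4\,e^{\theta_1(b(\epsilon)+s)}=j\,ue^{r(13-\vartheta)}.
$$

Define $A=2u\log(u/\alpha)$ and $\Gamma_j=\log(1+\lambda_{\rm e}/u)+\log(1+\lambda_{\rm l}/u)$.

Select every group except the middle one. This measure has mass $\alpha$. Consider an early or late event, and let $t\in(0,u)$ be the mass of its own group still at risk. Then $S_\mu^f(y)e^{-f(x)}\ge t+\lambda$, with $\lambda=\lambda_{\rm e}$ or $\lambda_{\rm l}$ respectively. Since $\int_0^u\log(t+\lambda)\,dt\ge u\log(u+\lambda)-u$,

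$$
F_j(\theta)\ge A+u(\Gamma_j-2)\qquad\text{for all }\theta\in\Theta. \tag{7}
$$

**Step 3: An upper bound on the risk.** Let $\theta=\theta_1e_1$ with $0\le\theta_1\le R$, and let $\mu\in\mathcal M$ be arbitrary. The total censored mass is $\alpha-2u$, so the event mass $\bar t$ of $\mu$ lies in $[2u,\alpha]$. For an event, let $t$ now denote the $\mu$-mass of all events still at risk. Event times have a continuous law, so $t$ is distributed as Lebesgue measure on $[0,\bar t]$.

The scores of events are nonincreasing in time. Hence events contribute at most $t$ to $S_\mu^f(y)e^{-f(x)}$. For an early or middle event, the rare group contributes at most

$$
(\epsilon/4)e^{B+2R}=(\eta/4)e^{2R-Rs}\le u
$$

when $\epsilon$ is small. Therefore $S_\mu^f(y)e^{-f(x)}\le(t+u)(1+\lambda/u)$, where $\lambda$ is $\lambda_{\rm e}$, $0$, or $\lambda_{\rm l}$ for early, middle, or late events. It follows that

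$$
\ell_0(\mu,f)\le\int_0^{\bar t}\log\frac{t+u}\alpha\,dt+u\Gamma_j .
$$

The integral is convex in $\bar t$. At $\bar t=2u$, it is at most $A+3u$. At $\bar t=\alpha$, it tends to $-\alpha$ as $\epsilon\to0$, whereas $A\to0$. For small $\epsilon$, we conclude that

$$
F_j(\theta)\le A+u(\Gamma_j+3). \tag{8}
$$

**Step 4: Separation.** Apply (8) at $\vartheta=0$ for $j=0$, and at $\vartheta=13$ for $j=1$. The latter is allowed because $s\to\infty$. This gives

$$
\inf F_0+\inf F_1\le2A+u(19+3\log2).
$$

For every $\theta$, the bound $r\ge2$ gives $\Gamma_0+\Gamma_1\ge2\vartheta+r(13-\vartheta)_+\ge26$. By (7),

$$
\alpha\big(\mathcal E_0(\theta)+\mathcal E_1(\theta)\big)\ge u(3-3\log2)\ge c\eta .
$$

This proves claim 2. An estimator has the same law in both models, so the final assertion follows. $\square$

### A.4 Analysis of the algorithm

**Proof of Proposition 1.** We round the relative hazards and then process the risk sets from the inside out.

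Discard the indices with $|f_\theta(x_i)|>B$. In the risk-set sums, round each $e^{f_\theta(x_i)}$ up to a multiple $E_i$ of $\epsilon\kappa$. Since $|\nu|\le1$, this increases $\ell_\kappa$ by an amount in $[0,\epsilon]$. Also $E_i/(\epsilon\kappa)$ is an integer of size at most $\epsilon^{-2}$.

Process the observations in decreasing order of time, and record four running totals:

- the selected mass;
- the selected event mass;
- the selected event mass at the current time value;
- the sum $\Sigma=\sum_j\nu_jE_j$.

The first three take at most $N+1$ values each. The fourth takes at most $N\epsilon^{-2}+1$ values.

Choosing $\nu_i$ updates the totals and earns $-\nu_i\delta_if_\theta(x_i)$. After the last observation with a given time, we also earn the third total multiplied by $\log((\Sigma+\kappa)/\alpha)$, and reset that total to zero. The total earnings equal the rounded objective. The two mass constraints depend only on the final state. An exact maximizer of the rounded objective is therefore a longest path in an acyclic graph of polynomial size. $\square$

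For the rest of this section, write $b=b(\epsilon)$. As in (4), we have

$$
\mathbb E\big((v^\top X)^2-b^2\big)_+\le\epsilon b^2\int_0^1\log^2(e/t)\,dt=5\epsilon b^2
$$

for unit $v$, and similarly $\mathbb EXX^\top\preceq5\sigma^2I_d$. Summing the first bound over coordinates and applying Markov's inequality gives $P(\|X\|^2>D)\le\epsilon$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $d\times d$ matrices with $\lambda_{\max}(Y_i)\le D$,

$$
\Pr\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big\}\le d\exp\Big(-\frac{t^2/2}{\|\sum_i\mathbb EY_i^2\|+Dt/3}\Big).
$$

Apply it with $t=\epsilon n$ to the centered versions of $XX^\top\mathbb 1\{\|X\|^2\le D\}$, for which $\|\mathbb EY_i^2\|\le5\sigma^2D$. Let $I$ be the set of uncorrupted indices with $\|x_i\|^2\le D$. Together with a Chernoff bound, we obtain, with probability at least $1-\zeta/2$,

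$$
|I|\ge(1-4\epsilon)n,\qquad \frac1n\sum_{i\in I}x_ix_i^\top\preceq\mathbb EXX^\top+\epsilon I_d . \tag{9}
$$

We work on the intersection of this event with that of Lemma 1. Both are implied by events that depend only on the clean sample. In both variants, $\omega$ puts mass at least $1-6\epsilon$ on uncorrupted indices.

**Lemma 4 (Feasible sets).** *Fix $\theta\in\Theta$. Every $\mu\in\mathcal M$ is within distance $10\epsilon$ of some $\nu\in\mathcal N(\theta)$. Every $\nu\in\mathcal N(\theta)$ is within distance $50\epsilon$ of some $\mu\in\mathcal M$.*

*Proof.* Given $\mu$, take its match from Lemma 1 and cap it by the uncorrupted part of $\omega$. Delete the indices with $|f_\theta|>B$ and round down to the grid. These four operations cost at most $\epsilon$, $6\epsilon$, $2\epsilon$, and $\epsilon$, so the result lies in $\mathcal N(\theta)$.

Given $\nu$, delete its corrupted indices and take a match below $P$, at total cost $3\epsilon$. Add at most $13\epsilon$ of event mass from the unused part of $P$, so that the event mass is at least $\alpha\beta$. Then add or remove at most $26\epsilon$ of mass to reach total mass $\alpha$, removing censored mass first. The result lies in $\mathcal M$. $\square$

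**Lemma 5 (Filtered tails).** *Suppose that $0\le\omega'_i\le1/n$, that $\omega'$ puts mass at least $1-6\epsilon$ on uncorrupted indices, and that $\sum_i\omega'_ix_ix_i^\top\preceq\mathbb EXX^\top+2\epsilon I_d$. Then, for all unit $v$ and all $\theta\in\Theta$,*

$$
\int\big((v^\top x)^2-b^2\big)_+\,d\omega'\le14\epsilon b^2,\qquad \int|f_\theta-\bar f_\theta|\,d\omega'\le7\epsilon B .
$$

*Proof.* Let $\varphi=\min((v^\top x)^2,b^2)$. Applying (6) to $b^2-\varphi$ and using $\|P_n-P\|\le\epsilon$ gives

$$
\int\varphi\,d\omega'\ge\int\varphi\,dP_n-6\epsilon b^2\ge\mathbb E\varphi-7\epsilon b^2\ge\mathbb E(v^\top X)^2-12\epsilon b^2 .
$$

Subtracting this from the assumed upper bound on $\int(v^\top x)^2d\omega'$ proves the first claim. The second follows from $(|t|-b)_+\le(t^2-b^2)_+/(2b)$. $\square$

By (9), Lemma 5 applies to $\omega'=\mathbb 1_I/n$. In Variant A, it also applies to $\omega$, because $\mathbb 1_I/n$ is feasible for the filter.

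**Lemma 6 (Gradient weights).** *Let $\nu\in\mathcal N(\theta)$ and $W=\max_{i:\nu_i>0}|w_i|$. Then*

$$
W\le\min(1,C\eta L)/\epsilon,\qquad \sum_i\nu_iw_i^2\le CL^3(1+\eta^2/\epsilon).
$$

*Proof.* Let $f=f_\theta$, and take $\mu$ from Lemma 4. On the support of $\nu$, we have $f=\bar f$ and

$$
0\le a_i\le e^BK(\nu)/\kappa=K(\nu)/(M\epsilon).
$$

The bound on $W$ follows from $K(\nu)\le1$ and Lemma 3.

For the second claim, we bound the sum of the $a_i$ over any small set. Let $u\in[\epsilon,\epsilon_0]$, and let $\nu'\le\nu$ have mass at most $u$. By (4), (6), and the monotonicity of $H$,

$$
\int e^f\,d\nu'\le H(u)+\int\big(e^{\bar f}-e^{Rb(u)}\big)_+d\nu\le H(u)+\frac{H(u)}{1-\rho_0}+50H(\epsilon)\le MH(u).
$$

Exchanging the order of summation in (2) gives

$$
\int a\,d\nu'=\int\delta\,\frac{S_{\nu'}^f(y)}{S_\nu^f(y)+\kappa}\,d\nu\le\int\min\Big(1,\frac{MH(u)}{S_\nu^{\bar f}(y)+\kappa}\Big)d\nu .
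$$

The last integrand is monotone in $y$. By (6) and Lemma 3, the integral is at most $50\epsilon+4J_u$, which is at most $C\eta(u)L$ by Lemma 2.

The decreasing rearrangement $a^*$ of $a$ under $\nu$ therefore satisfies $a^*(u)\le C\eta(u)L/u$ on $[\epsilon,\epsilon_0]$. It also satisfies $a^*\le C\eta L/\epsilon$ everywhere. Hence

$$
\int a^2\,d\nu\le CL^2\Big[\frac{\eta^2}\epsilon+\int_\epsilon^{\epsilon_0}\frac{\eta(u)^2}{u^2}\,du+1\Big].
$$

If $\gamma<1$, then $\eta(u)/u\le e^{2Rb(u)}$ is square integrable. If $\gamma=1$, then $\eta(u)^2/u$ is a constant times a power of $u$, so it is largest at an endpoint. The integral is then at most $CL(1+\eta^2/\epsilon)$. Since $w_i^2\le a_i^2+1$, the claim follows. $\square$

**Proof of Theorem 3.** We show that $g_t$ is an approximate subgradient of the clean objective $F$, and then apply the usual analysis of projected subgradient descent. Fix an iteration $t$, its weights $\nu$, and a competitor $\theta'\in\Theta$. Write $f=f_{\theta_t}$ and $f'=f_{\theta'}$.

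**Step 1: Comparison with the clean objective.** The first half of Lemma 4, together with Lemma 3 and Proposition 1, gives

$$
F(\theta_t)\le\ell_\kappa(\nu,f)+C\eta L .
$$

The second half of Lemma 4, together with Lemma 3 applied to the score $f'$, gives

$$
F(\theta')\ge\ell_\kappa(\nu,\bar f')-C\eta L .
$$

The map $\ell_\kappa(\nu,\cdot)$ is convex in the vector of scores. Therefore

$$
F(\theta_t)-F(\theta')\le\sum_i\nu_iw_i\big(f(x_i)-\bar f'(x_i)\big)+C\eta L . \tag{10}
$$

**Step 2: Variant A.** By Lemma 5, replacing $\bar f'$ by $f'$ in (10) costs at most $7\epsilon BW$. By Lemma 6, this is at most $C\eta L^2$. Thus

$$
F(\theta_t)-F(\theta')\le\langle g_t,\theta_t-\theta'\rangle+C\eta L^2. \tag{11}
$$

**Step 3: Variant B.** The indices outside $I$ contribute at most $4\epsilon\cdot2BW$ to the sum in (10). On $I$, replacing $\bar f'$ by $f'$ costs at most $7\epsilon BW$. Hence (11) holds with $g^\circ=n^{-1}\sum_{i\in I}\xi_i$ in place of $g_t$.

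Let $\tau^\circ=\mathbb 1_I/n$ and $\Upsilon=\lambda_{\max}(\sum_i\tau_i^\circ\xi_i\xi_i^\top)$. Using $n\nu_i\le1$ and Lemmas 5 and 6,

$$
\Upsilon\le b^2\sum_i\nu_iw_i^2+14\epsilon b^2W^2\le CL^5(1+\eta^2/\epsilon).
$$

The weights $\tau^\circ$ are feasible for the filter, so the value of $\tau$ is at most $\Upsilon+\epsilon$. Also $\sum_i|\tau_i-\tau_i^\circ|\le8\epsilon$. The Cauchy–Schwarz inequality gives

$$
\|g_t-g^\circ\|\le\sqrt{8\epsilon(2\Upsilon+\epsilon)}\le C(\eta+\sqrt\epsilon)L^{5/2}.
$$

Since $\|\theta_t-\theta'\|\le2R$, inequality (11) holds for Variant B with error $C(\eta+\sqrt\epsilon)L^{5/2}$.

**Step 4: Averaging.** In both variants, $\|g_t\|\le\sqrt D/\epsilon$. Summing

$$
\|\theta_{t+1}-\theta'\|^2\le\|\theta_t-\theta'\|^2-2\lambda\langle g_t,\theta_t-\theta'\rangle+\lambda^2D/\epsilon^2
$$

over $t$ gives $T^{-1}\sum_t\langle g_t,\theta_t-\theta'\rangle\le R\epsilon$. By Hölder's inequality, each $\ell_0(\mu,f_\theta)$ is convex in $\theta$, and hence so is $F$. We average (11) over $t$, apply Jensen's inequality, take the supremum over $\theta'$, and divide by $\alpha$. This proves both error bounds.

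**Step 5: Running time.** Each call to the filter minimizes a convex function over a box intersected with a half-space. Since $\|x_i\|\le\sqrt D$ and $\|\xi_i\|\le\sqrt D/\epsilon$ on the allowed indices, its Lipschitz constant is polynomially bounded. Projected subgradient descent therefore reaches accuracy $\epsilon$ in polynomial time. There are $T=\mathrm{poly}(d,1/\epsilon)$ outer iterations, and Proposition 1 bounds the cost of each inner problem. $\square$
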